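# The Worst-Case Error of Expectation Propagation on Log-Concave Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Expectation Propagation (EP) is a standard method for approximating a Bayesian posterior and its evidence $Z$. Its known error bounds rely on regular factors and large samples in fixed dimension. In this paper, we determine the worst-case error of EP assuming only that the factors are log-concave. For $n$ factors on $\mathbb R^d$, the worst-case error in $\log Z$ is $\Theta(d\log\log n)$, with no dependence on smoothness or conditioning. The error is asymmetric: EP never overestimates $\log Z$ by more than $d_{\rm eff}/2$, where $d_{\rm eff}\le d$ is the effective dimension of its own fit. For generalized linear and Gaussian process models, it underestimates by at most $\frac12d_{\rm eff}\log\log(e+n/d_{\rm eff})+\mathcal O(d_{\rm eff})$, and the leading constant is sharp. For these models we also show that the EP mean is within $\mathcal O((1+d_{\rm eff})\log n)$ of its own standard deviations from the posterior mean, which is optimal up to the logarithm.

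## 1 Introduction

Expectation Propagation (EP, Minka 2001; Opper and Winther 2005) fits a Gaussian to a posterior of the form

$$
\pi(x)=\frac1Z\,f_0(x)\prod_{i=1}^n t_i(x),\qquad x\in\mathbb R^d, \tag{LCM}
$$

and returns an estimate $Z_{\rm EP}$ of the evidence $Z$. Here $f_0$ is a Gaussian prior. We call (LCM) a *log-concave model* when every factor $t_i$ is log-concave. Examples include Gaussian process classification (Kuss and Rasmussen 2005), sparse linear models (Seeger 2008), and Gaussian probabilities of polytopes (Cunningham et al. 2011). In distributed inference, one factor can be the likelihood of a client's entire dataset (Vehtari et al. 2020; Guo et al. 2023).

EP is often very accurate on these models (Nickisch and Rasmussen 2008), but its guarantees cover few of them. Dehaene and Barthelmé (2015) bound its error in one dimension, for strongly log-concave factors with bounded higher derivatives. Dehaene and Barthelmé (2018) prove exactness in the large-data limit, and note that their proof does not reach growing dimension or nonparametric models. On polytopes, Cunningham et al. (2011) find errors of both signs, and these can be large. To our knowledge, the following question has no published answer:

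> *How wrong can EP be on a log-concave model?*

Two features make this question difficult. The estimate $Z_{\rm EP}$ is a saddle value that bounds $Z$ in neither direction. Moreover, a hard constraint stays far from Gaussian at every scale, so Taylor expansion does not apply. We instead treat $Z/Z_{\rm EP}$ as a correlation of $n$ functions under a Gaussian measure, and bound it with tools from convex geometry.

**Contributions.** Our upper bounds hold at every fixed point of EP.

- We prove that $\log Z_{\rm EP}-d_{\rm eff}/2$ is a lower bound on $\log Z$ for arbitrary log-concave factors (Section 4.1).
- We prove that EP underestimates $\log Z$ by $\mathcal O(d\log\log n)$ at most. When each factor depends on one linear form, we replace $d$ by $d_{\rm eff}$ and obtain the exact leading constant (Section 4.2).
- For the same class of factors, we bound the error of the EP mean and of EP credible intervals (Section 4.3).
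- We construct models that match the evidence bounds up to constants, and the mean bound up to a logarithm (Section 5).

**Notations.** We write $L(x):=\log(e+x)$. The standard Gaussian density is $\gamma$. On $\mathbb R$ we also write $\varphi$ for it, and $\Phi$ for its distribution function. A density is *isotropic* if it has mean $0$ and covariance $I$. A function $p$ is *$\Lambda$-log-concave* if $p(x)e^{x^\top\Lambda x/2}$ is log-concave. For real $w\ge1$, the Rényi divergence of order $1-1/w$ is
$$D_{1-1/w}(g\|\pi):=-w\log\int g^{1-1/w}\pi^{1/w}.$$
The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 1.1 Additional Related Work

**Expectation Propagation.** Opper et al. (2013) study an exact expression for $Z/Z_{\rm EP}$, recalled in (1), and derive perturbative corrections from it. Minka (2005) shows that power EP bounds $Z$ for certain exponents, which exclude ordinary EP when $n\ge2$. Rényi objectives arise from EP with tied sites (Hernández-Lobato et al. 2016; Li and Turner 2016). We show that one such objective controls ordinary EP for every log-concave factorization. Computing a fixed point is a separate problem, for which we refer readers to Opper and Winther (2005) and Seeger and Nickisch (2011).

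**Bethe Approximations.** The discrete counterpart of $Z_{\rm EP}$ is the Bethe partition function. It is a lower bound for log-supermodular models (Ruozzi 2012), and its worst-case ratio is known for the permanent (Anari and Rezaei 2019). We give guarantees of this type for log-concave integrals.

**Convex Geometry.** Our bound on overestimation uses the Gaussian correlation inequality of Royen (2014). We remove its symmetry requirement by the doubling method of Nakamura and Tsuji (2025), who built on E. Milman (2025). Lemma 1 is a tilted form of their centered inequality. Claim 1 extends the variance inequality behind the (B)-theorem of Cordero-Erausquin et al. (2004). Lemma 4 combines results from Pisier (1989) with a truncation in the style of V. Milman (1988).

## 2 Preliminaries

### 2.1 Expectation Propagation

Let $f_0(x)\propto\exp(-\frac12x^\top Q_0x+\langle b_0,x\rangle)$ with $Q_0\succeq0$, so that flat priors are allowed. EP replaces each $t_i$ by a *site* $\tilde t_i(x)=\exp(-\frac12x^\top Q_ix+\langle b_i,x\rangle)$ and maintains the Gaussian $q=\mathcal N(\mu,\Sigma)\propto f_0\prod_i\tilde t_i$.

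**Algorithm 1** (EP). Repeat for $i=1,\dots,n$:

1. Form the *cavity* $q/\tilde t_i$.
2. Form the *tilted density* $p_i=t_iq/(Z_i\tilde t_i)$, where $Z_i=\mathbb E_q[t_i/\tilde t_i]$.
3. Reset $\tilde t_i$ so that $q$ has the mean and covariance of $p_i$.

A *fixed point* is a collection of sites such that $\Sigma\succ0$, every cavity precision $\Sigma^{-1}-Q_i$ is positive definite, and every $p_i$ has mean $\mu$ and covariance $\Sigma$. Sequential, parallel and damped EP have the same fixed points. The evidence estimate is
$$
Z_{\rm EP}:=\Big(\int f_0\prod_i\tilde t_i\Big)\prod_iZ_i .
$$

### 2.2 Effective Dimension

The *effective dimension* of a fixed point is
$$d_{\rm eff}:=d-\operatorname{tr}(Q_0\Sigma).$$
It counts the directions in which the data have reduced the prior variance. For a Gaussian process with kernel matrix $K$ and diagonal site precisions $W$, it equals the usual degrees of freedom $\operatorname{tr}\big(WK(I+WK)^{-1}\big)$. This can be much smaller than $d=n$.

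## 3 Fixed Points in Standard Form

In this section, we rewrite the error of EP as a Gaussian integral.

### 3.1 General Factors

An affine change of variables preserves $Z/Z_{\rm EP}$ and $d_{\rm eff}$, so we may take $q=\gamma$. Let $T_i$ be the site precisions in these coordinates, let $T:=\sum_iT_i$, and put $r_i:=p_i/\gamma$. Since $t_i=Z_i\tilde t_ir_i$,

$$
R:=\frac Z{Z_{\rm EP}}=\mathbb E_\gamma\prod_ir_i,\qquad \pi=\frac\gamma R\prod_ir_i. \tag{1}
$$

Each $p_i$ is isotropic and $(I-T_i)$-log-concave. The covariance bound of Fact 1 gives $I\preceq(I-T_i)^{-1}$. Also, $I-T$ is the prior precision. Hence

$$
0\preceq T_i\prec I,\qquad T\preceq I,\qquad \operatorname{tr}T=d_{\rm eff}. \tag{2}
$$

Conversely, take any isotropic $(I-T_i)$-log-concave densities $p_i=r_i\gamma$ satisfying the inequalities in (2), with $0<R<\infty$. They form a fixed point of the log-concave model

$$
f_0=\gamma\,e^{x^\top Tx/2},\qquad t_i=r_i\,e^{-x^\top T_ix/2},\qquad \tilde t_i=e^{-x^\top T_ix/2}. \tag{3}
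$$

We use this converse to build examples.

### 3.2 Scalar Factors

We call $t_i$ *scalar* if it depends on $x$ only through one linear form. In the coordinates above, write this form as $\langle u_i,x\rangle$ with $\|u_i\|=1$.

The tilted density and the cavity then share their Gaussian conditional law given $\langle u_i,x\rangle$, and moment matching preserves that law. So $\tilde t_i$ and $r_i$ also depend only on $\langle u_i,x\rangle$. Regarding $r_i$ as a function on $\mathbb R$, we obtain
$$
T_i=\tau_iu_iu_i^\top,\qquad 0\le\tau_i<1,\qquad \sum_i\tau_i=d_{\rm eff},
$$
and $r_i\varphi$ is an isotropic $(1-\tau_i)$-log-concave density on $\mathbb R$.

## 4 Theoretical Results

The following assumption is in force throughout.

**Assumption 1.**

- (a) The prior precision satisfies $Q_0\succeq0$.
- (b) Each $t_i:\mathbb R^d\to[0,\infty)$ is log-concave, and $0<Z<\infty$.
- (c) The sites form a fixed point of EP.

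Factors may be non-smooth, may vanish, and may be repeated.

### 4.1 Overestimation: Half a Nat per Effective Dimension

**Theorem 1.** *Under Assumption 1,*
$$\log Z_{\rm EP}\le\log Z+\tfrac12d_{\rm eff}.$$

**Remark.** The bound does not depend on $n$, and $d_{\rm eff}$ can be read off the EP output. Every fixed point therefore yields a certified lower bound on the evidence. This includes models with hard constraints, where the Gaussian evidence lower bound (ELBO) equals $-\infty$.

### 4.2 Underestimation: A Double Logarithm in the Number of Factors

**General Factors.** We first allow each factor to depend on all coordinates.

**Theorem 2.** *Under Assumption 1,*
$$
\log\frac Z{Z_{\rm EP}}\le\inf_{g\ \mathrm{Gaussian}}D_{1-1/n}(g\|\pi)\le d\log L(\min\{n,d\})+\frac d2\log L\Big(\frac nd\Big)+Cd .
$$

**Remark.** The middle term depends on the factorization only through $n$. It is at most $\inf_g\mathrm{KL}(g\|\pi)$, so $\log Z_{\rm EP}$ is at least the best Gaussian ELBO. The first inequality is an equality for a flat prior with identical factors and sites. Indeed, (1) then gives $\int\gamma^{1-1/n}\pi^{1/n}=R^{-1/n}$.

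**Scalar Factors.** Next, we specialize to the class that contains generalized linear models, Gaussian process classification and polytope probabilities.

**Assumption 2.** Assumption 1 holds and every factor is scalar.

**Theorem 3.** *Under Assumption 2, let $R_i:=\mathbb E_\varphi[r_i^{1/\tau_i}]$ for $\tau_i>0$. Then*
$$
\log\frac Z{Z_{\rm EP}}\le\sum_{i:\tau_i>0}\tau_i\log R_i\le\frac{d_{\rm eff}}2\log L\Big(\frac n{d_{\rm eff}}\Big)+Cd_{\rm eff},
$$
*where the right side is read as $0$ if $d_{\rm eff}=0$.*

**Remark.** Each $R_i$ is a one-dimensional integral. Theorems 1 and 3 thus place $\log Z$ in a computable interval whose length is controlled by $n$ and $d_{\rm eff}$ alone, for any design matrix or kernel.

### 4.3 Error of the Posterior Approximation

**Theorem 4.** *Under Assumption 2,*
$$\big\|\Sigma^{-1/2}(\mathbb E_\pi X-\mu)\big\|\le C(1+d_{\rm eff})L(n).$$
*Moreover, for every $a\in\mathbb R^d$ and $y\ge0$,*
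$$
\mathbb P_\pi\Big(|\langle a,X-\mu\rangle|>C(1+d_{\rm eff}+y)L(n)\sqrt{a^\top\Sigma a}\Big)\le2e^{-y}.
$$

**Remark.** Errors are measured in EP's own standard deviations, however concentrated the posterior is. One might expect $\sqrt{d_{\rm eff}}$ in place of $d_{\rm eff}$. Theorem 5(c) shows that this is false.

### 4.4 Proof Sketch and Discussions

By (2), the curvature deficits $T_i$ of all the tilted densities sum to at most $I$. We bound the contribution of each factor in terms of its own deficit, so that the total depends only weakly on $n$.

**Step 1: Positive Correlation.** The functions $r_ie^{-x^\top T_ix/2}$ are log-concave. A Gaussian correlation inequality decouples them, and moment matching bounds the cost of the $i$-th one by $\frac12\operatorname{tr}T_i$. This gives Theorem 1.

**Step 2: An Entropy Bound That Is Linear in the Curvature.** For any density $\rho$, identity (1) gives
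$$\log R=\mathrm{KL}(\rho\|\pi)+(n-1)\mathrm{KL}(\rho\|\gamma)-\sum_i\mathrm{KL}(\rho\|p_i).$$
We bound $\mathrm{KL}(\rho\|p_i)$ from below by a linear function of $I-T_i$. The sum cancels the part of $(n-1)\mathrm{KL}(\rho\|\gamma)$ due to the mean and covariance of $\rho$, leaving only its non-Gaussianity.

**Step 3: Fitting a Gaussian Inside the Posterior.** Every log-concave density has a level set that holds a fraction $e^{-Cd/n}$ of some Gaussian of nearly the same volume. The volume lost is $\mathrm{polylog}(n)$ per dimension, which gives Theorem 2. For scalar factors, the Brascamp–Lieb inequality reduces the problem to the case $d=1$.

## 5 Worst-Case Examples

In this section, we show that the above rates are attained. All the examples have proper Gaussian priors.

**Theorem 5.** *There are log-concave models and fixed points with the following properties.*

*(a) For every $d$, $\log(Z_{\rm EP}/Z)\ge0.07\,d$, with two factors or with $2d$ scalar factors.*

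*(b) For all $d,k\ge1$, $\log(Z/Z_{\rm EP})\ge\frac d2\log L(k)-2d$, with $k$ factors or with $kd$ scalar factors. Here $d_{\rm eff}=dk/(k+1)$.*

*(c) For all large $d$, there is a model on $\mathbb R^{d+1}$ with $2d+1$ scalar factors in which one coordinate has EP marginal $\mathcal N(0,1)$ and posterior mean at least $cd$.*

Constant factors can be added to any model. Hence Theorems 1, 2 and 5 show that, for all $n\ge2$ and $d\ge1$,
$$\sup\,|\log Z-\log Z_{\rm EP}|=\Theta\big(d\log L(n)\big).$$
The scalar version of (b) has $n/d_{\rm eff}=k+1$, so the constant $\frac12$ in Theorem 3 is sharp.

### 5.1 Opposing Constraints: Proof of Theorem 5(a)

Condition a standard Gaussian to exceed $-z$, where $z=0.6$. The result has mean $\lambda$ and variance $\sigma^2=1-\tau$, where
$$\lambda=\varphi(z)/\Phi(z)=0.4591\ldots,\qquad \tau=\lambda(\lambda+z)=0.4863\ldots.$$
Its standardization is $(1-\tau)$-log-concave and has density $r\varphi$, with

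$$
r(y)=\frac{\sigma e^{-\lambda^2/2}}{\Phi(z)}\,e^{\tau y^2/2-\sigma\lambda y}\,\mathbf 1\{y\ge-b\},\qquad b=\frac{z+\lambda}\sigma=1.477\ldots. \tag{4}
$$

Since $2\tau<1$, the pair $r(y),r(-y)$ defines a model through (3). For this model,
$$
R=\frac{\sigma^2e^{-\lambda^2}}{\sqrt{2\pi}\,\Phi(z)^2}\int_{-b}^be^{-(1/2-\tau)y^2}dy\le\frac{2\sigma(z+\lambda)e^{-\lambda^2}}{\sqrt{2\pi}\,\Phi(z)^2}<0.932<e^{-0.07}.
$$
Take $d$ independent copies. The $2d$ factors can be kept separate or grouped by sign. ∎

### 5.2 Repeated Constraints: Proof of Theorem 5(b)

A standard Gaussian conditioned on $[-z,z]$ has variance $\sigma^2=1-\tau$, where $\tau=2z\varphi(z)/(2\Phi(z)-1)$. Since $\tau>\frac12$ at $z=1$ and $\tau\to0$ as $z\to\infty$, some $z\ge1$ gives $\tau=1/(k+1)$. For this $z$ we have $2\varphi(z)\le1/(k+1)$. Together with $z\ge1$, this implies $z\ge z_0:=\sqrt{L(k)/2}$.

The standardized density $r\varphi$ is $(1-\tau)$-log-concave, and $r(y)\ge\sigma e^{\tau y^2/2}$ on $[-z_0,z_0]$. Use $k$ copies of $r$ in (3). Since $\sigma^k\ge e^{-1/2}$ and $z_0^2\le k+1$,
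$$
R\ge\frac{\sigma^k}{\sqrt{2\pi}}\int_{-z_0}^{z_0}e^{-y^2/(2k+2)}dy\ge\frac1e\sqrt{\frac{L(k)}\pi}\ge e^{-2}\sqrt{L(k)}.
$$
Take $d$ independent copies, either as $kd$ slabs or as $k$ cubes. ∎

### 5.3 Accumulated Bias: Proof of Theorem 5(c)

We let one coordinate control the widths of $d$ intervals, so that their small errors add up. With $r$ from (4), define
$$
G(s,v):=\int\varphi(y)\,r(s+vy)\,r(s-vy)\,dy\ \propto\ e^{\tau s^2-2\sigma\lambda s}\int_0^{(b+s)/v}e^{-(1/2-\tau v^2)y^2}dy .
$$
Let $\kappa=(\frac12-\tau)b^2<0.03$. Since $\sigma\lambda b=\tau$,
$$
b\,\partial_s\log G(0,1)=\Big(\int_0^1e^{\kappa(1-y^2)}dy\Big)^{-1}-2\tau .
$$
The integral is at most $1+\frac23(e^\kappa-1)<1.021$, while $1/(2\tau)>1.028$. So the derivative is positive. By continuity, there are $a,s_0>0$ such that $a\le\partial_s\log G\le3a$ whenever $|s|\le s_0$ and $v$ is close to $1$.

Put $M=5/a$, $\eta=M/d$ and $v=\sqrt{1-\eta^2}$. On the coordinates $(x_0,\dots,x_d)$, use the $2d$ functions $r(\eta x_0\pm vx_j)$, $j=1,\dots,d$. Add the function $(p_0/\varphi)(x_0)$, where $p_0$ is the standardization of the density proportional to $e^{-y-M^2y^2/d}\mathbf 1\{y\ge0\}$.

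The mean and variance of the latter density tend to $1$ as $d\to\infty$. So for large $d$, the density $p_0$ is $(M^2/d)$-log-concave and supported in $[-2,\infty)$. We assign it $\tau_0=1-M^2/d$. Then
$$T=\operatorname{diag}\big(1-(1-2\tau)M^2/d,\ 2\tau v^2,\dots,2\tau v^2\big)\prec I,$$
so (3) applies. The posterior marginal of $x_0$ is proportional to
$$W(y):=p_0(y)\,\big(G(\eta y,v)/G(0,v)\big)^d.$$

Let $\varepsilon=\min\{s_0/(2M),M^{-2}\}$ and take $d$ large. The integral of $W$ over $y\le\varepsilon d/30$ is at most $e^{3aM\varepsilon d/30}=e^{\varepsilon d/2}$. On $[\varepsilon d,\varepsilon d+1]$ we have
$$p_0\ge e^{-2\varepsilon d-2M^2\varepsilon^2d}\ge e^{-4\varepsilon d},\qquad\text{so}\qquad W\ge e^{(aM-4)\varepsilon d}=e^{\varepsilon d}.$$
Hence $\mathbb P_\pi(X_0\le\varepsilon d/30)\le e^{-\varepsilon d/2}$. Since $X_0\ge-2$, we conclude that $\mathbb E_\pi X_0\ge\varepsilon d/60$. ∎

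## 6 Conclusion

We have determined the order of the worst-case evidence error of EP on log-concave models. For scalar factors, we have also determined the worst-case error of its mean up to a logarithm. Three gaps remain. The best constant in Theorem 1 lies between $0.07$ and $\frac12$. For general factors, the coefficient of $d\log\log n$ is $\frac12$ when $d$ is fixed, and lies between $\frac12$ and $\frac32$ uniformly in $d$. Finally, we have not extended Theorems 3 and 4 beyond scalar factors.

## References

- N. Anari and A. Rezaei. A tight analysis of Bethe approximation for permanent. *FOCS*, 2019.
- T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. AMS*, 1955.
- K. Ball. Volumes of sections of cubes and related problems. *Geometric Aspects of Functional Analysis*, 1989.
- H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.
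- D. Cordero-Erausquin, M. Fradelizi, and B. Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.*, 2004.
- J. Cunningham, P. Hennig, and S. Lacoste-Julien. Gaussian probabilities and expectation propagation. arXiv:1111.6832, 2011.
- G. Dehaene and S. Barthelmé. Bounding errors of expectation-propagation. *NeurIPS*, 2015.
- G. Dehaene and S. Barthelmé. Expectation propagation in the large data limit. *JRSS B*, 2018.
- T. Figiel and N. Tomczak-Jaegermann. Projections onto Hilbertian subspaces of Banach spaces. *Israel J. Math.*, 1979.
- H. Guo et al. Federated learning as variational inference: A scalable expectation propagation approach. *ICLR*, 2023.
- J. M. Hernández-Lobato et al. Black-box α-divergence minimization. *ICML*, 2016.
- M. Kuss and C. E. Rasmussen. Assessing approximate inference for binary Gaussian process classification. *JMLR*, 2005.
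- Y. Li and R. E. Turner. Rényi divergence variational inference. *NeurIPS*, 2016.
- L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*, 2007.
- E. Milman. Gaussian correlation via inverse Brascamp–Lieb. arXiv preprint, 2025.
- V. Milman. Isomorphic symmetrization and geometric inequalities. *Geometric Aspects of Functional Analysis*, 1988.
- T. Minka. Expectation propagation for approximate Bayesian inference. *UAI*, 2001.
- T. Minka. Divergence measures and message passing. Microsoft Research technical report, 2005.
- S. Nakamura and H. Tsuji. The Gaussian correlation inequality for centered convex sets and the case of equality. arXiv preprint, 2025.
- H. Nickisch and C. E. Rasmussen. Approximations for binary Gaussian process classification. *JMLR*, 2008.
- M. Opper, U. Paquet, and O. Winther. Perturbative corrections for approximate inference in Gaussian latent variable models. *JMLR*, 2013.
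- M. Opper and O. Winther. Expectation consistent approximate inference. *JMLR*, 2005.
- G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.
- T. Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.*, 2014.
- N. Ruozzi. The Bethe partition function of log-supermodular graphical models. *NeurIPS*, 2012.
- M. Seeger. Bayesian inference and optimal design for the sparse linear model. *JMLR*, 2008.
- M. Seeger and H. Nickisch. Fast convergent algorithms for expectation propagation approximate Bayesian inference. *AISTATS*, 2011.
- A. Vehtari et al. Expectation propagation as a way of life. *JMLR*, 2020.

# Appendices

Appendix A states the known results that we use. Appendices B and C prove Theorems 1 and 2. Appendix D proves Theorems 3 and 4. We work in the standard form of Section 3.

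## A Theoretical Background and Technicalities

**Fact 1** (see Brascamp and Lieb 1976). Convolutions of log-concave densities are log-concave. A $\Lambda$-log-concave density with $\Lambda\succ0$ has covariance at most $\Lambda^{-1}$.

**Fact 2** (Lovász and Vempala 2007, Section 5). An isotropic log-concave density on $\mathbb R^d$ is at least $2^{-8d}$ on the centered ball of radius $1/9$. When $d=1$, it is at most $1$ and satisfies $\mathbb P(|X|>y)\le e^{1-y}$.

**Fact 3** (Royen 2014). Even log-concave functions $F_i\ge0$ satisfy $\mathbb E_\gamma\prod_iF_i\ge\prod_i\mathbb E_\gamma F_i$. This form follows from the inequality for two symmetric convex sets by integration over level sets and induction.

**Fact 4** (geometric Brascamp–Lieb inequality, Ball 1989). Let $u_j$ be unit vectors and $c_j>0$, with $\sum_jc_ju_ju_j^\top=I$. Then measurable functions $F_j\ge0$ on $\mathbb R$ satisfy
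$$\mathbb E_\gamma\prod_jF_j(\langle u_j,X\rangle)^{c_j}\le\prod_j(\mathbb E_\varphi F_j)^{c_j}.$$

**Fact 5** (Anderson 1955). If $F$ is even, integrable and log-concave, and $K$ is symmetric and convex, then $\int_{x+K}F\le\int_KF$ for all $x$.

**Fact 6** (Pisier 1989, Chapter 7). For every symmetric convex body $K\subset\mathbb R^d$ there is a centered ellipsoid $E$ with the following property. For all $s\ge1$, $K$ is covered by at most $e^{Cd/s}$ translates of $sE$, and $E$ by at most $e^{Cd/s}$ translates of $sK$.

**Fact 7** (Figiel and Tomczak-Jaegermann 1979; Pisier 1989, Chapters 1–4). Let $K$ be a symmetric convex body with $E\subset K\subset DE$ for some centered ellipsoid $E$. Then there is a centered Gaussian vector $Y$ with density at most $(CL(D))^d/\operatorname{vol}K$ such that
$$\mathbb P(\|Y\|_K>1+y)\le e^{-y^2/\pi}\qquad(y\ge0).$$

To obtain this form, let $G\sim\gamma$. The cited results give an invertible $U$ with $\mathbb E\|UG\|_K=1$ and $\mathbb E\sup_{x\in U^{-1}K}\langle G,x\rangle\le CdL(D)$. By Urysohn's inequality, the latter expectation is at least $cd\,(\operatorname{vol}K/|\det U|)^{1/d}$. This bounds the density of $Y=UG$. The tail bound is Gaussian concentration, since $x\mapsto\|Ux\|_K$ has Lipschitz constant at most $\sqrt{\pi/2}$.

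## B Proof of Theorem 1: Overestimation

### B.1 Main Lemma and Proof of the Theorem

**Lemma 1.** *Let $F_1,\dots,F_n:\mathbb R^d\to[0,\infty)$ be log-concave and positive near the origin. Then*
$$\mathbb E_\gamma\prod_iF_i\ge\prod_i\inf_{b\in\mathbb R^d}\mathbb E_\gamma\big[F_i(X)e^{\langle b,X\rangle}\big].$$

*Proof of Theorem 1.* Let $F_i:=r_ie^{-x^\top T_ix/2}$. This function is log-concave, is positive near the origin by Fact 2, and is at most $r_i$ by (2). Since $p_i$ is isotropic, Jensen's inequality gives, for every $b$,
$$
\mathbb E_\gamma\big[F_ie^{\langle b,X\rangle}\big]=\mathbb E_{p_i}e^{\langle b,X\rangle-X^\top T_iX/2}\ge e^{-\operatorname{tr}T_i/2}.
$$
By (1) and Lemma 1, $R\ge e^{-\operatorname{tr}T/2}=e^{-d_{\rm eff}/2}$. ∎

### B.2 Deferred Proof of Lemma 1

The function $b\mapsto\mathbb E_\gamma[F_ie^{\langle b,X\rangle}]$ is finite, smooth and coercive. Let $b_i$ be a minimizer and $M_i$ the minimum. Put $h_i:=F_ie^{\langle b_i,x\rangle}/M_i$, so that $h_i\gamma$ is a centered probability density. Define
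$$
(\mathcal Dh)(u):=\int h\Big(\frac{u+v}{\sqrt2}\Big)h\Big(\frac{u-v}{\sqrt2}\Big)\gamma(v)\,dv .
$$
By Prékopa's theorem, $\mathcal D$ preserves log-concavity. If $X,Y$ are independent with density $h\gamma$, then $(X+Y)/\sqrt2$ has density $(\mathcal Dh)\gamma$.

With $b=\sum_ib_i$, set
$$
I_k:=\mathbb E_\gamma\Big[e^{-2^{k/2}\langle b,X\rangle}\prod_i(\mathcal D^kh_i)(X)\Big].
$$
The lemma asserts that $I_0\ge1$.

Write $I_k^2$ as an integral over $(x,y)$, and substitute $x=(u+v)/\sqrt2$, $y=(u-v)/\sqrt2$. The exponential becomes $e^{-2^{(k+1)/2}\langle b,u\rangle}$. For fixed $u$, each product $\mathcal D^kh_i(x)\,\mathcal D^kh_i(y)$ is even and log-concave in $v$. Applying Fact 3 in $v$ gives $I_k^2\ge I_{k+1}$, and therefore $I_0\ge I_k^{2^{-k}}$.

For each $i$, the densities $(\mathcal D^kh_i)\gamma$ are log-concave and centered, and their covariance does not depend on $k$. By Fact 2, they are bounded below on a ball around the origin, uniformly in $k$. Hence $I_k\ge\alpha\exp(-\beta2^{k/2})$ for some $\alpha,\beta>0$ independent of $k$. Letting $k\to\infty$ gives $I_0\ge1$. ∎

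## C Proof of Theorem 2: Underestimation for General Factors

### C.1 Main Lemmas and Proof of the Theorem

For $m\in\mathbb R^d$ and $S\succ0$, define
$$H(m,S):=mm^\top+S-I-\log S\succeq0 .$$
Note that $\frac12\operatorname{tr}H(m,S)=\mathrm{KL}(\mathcal N(m,S)\|\gamma)$.

**Lemma 2** (entropy bound). *Let $p$ be isotropic and $\Lambda$-log-concave, with $\Lambda\succ0$. Every density $\rho$ with mean $m$ and covariance $S$ satisfies*
$$\mathrm{KL}(\rho\|p)\ge\tfrac12\operatorname{tr}\big(\Lambda H(m,S)\big).$$

The next two lemmas allow real multiplicities, which we need in Appendix D.

**Lemma 3** (Rényi bound). *Let $p_i=r_i\gamma$ be isotropic and $(I-T_i)$-log-concave, with $T_i\prec I$. Let $w_i>0$ satisfy $\sum_iw_iT_i\preceq I$ and $w:=\sum_iw_i\ge1$. Suppose that $R:=\mathbb E_\gamma\prod_ir_i^{w_i}\in(0,\infty)$. Then $\pi:=\gamma\prod_ir_i^{w_i}/R$ is log-concave, and every Gaussian $g$ satisfies*
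$$\log R\le D_{1-1/w}(g\|\pi).$$

**Lemma 4** (Gaussian fit). *For every log-concave density $\pi$ on $\mathbb R^d$ and every real $w\ge1$, some Gaussian $g$ satisfies*
$$D_{1-1/w}(g\|\pi)\le d\log L(\min\{w,d\})+\tfrac d2\log L(w/d)+Cd.$$

*Proof of Theorem 2.* By (1) and (2), Lemma 3 applies with all $w_i=1$. Then apply Lemma 4 with $w=n$. ∎

### C.2 Deferred Proof of Lemma 2

We start with a variance inequality.

**Claim 1.** *Let $X$ be centered with covariance $\Gamma$ and a $(P+\varepsilon I)$-log-concave density, where $P\succeq0$ and $\varepsilon>0$. For every vector $m$ and symmetric matrix $A$,*
$$\operatorname{Var}\big(m^\top PX+\tfrac12X^\top PAX\big)\le m^\top Pm+\tfrac12\operatorname{tr}(APA\Gamma).$$

*Proof.* Denote the quadratic by $f(X)$. Let $Y$ be an independent copy of $X$, and put $\xi:=m+A(X+Y)/2$. Then
$$
\zeta:=(X-Y)^\top P\xi=f(X)-f(Y)+\tfrac12X^\top(PA-AP)Y .
$$
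Since $X$ and $Y$ are centered, the last term is uncorrelated with $f(X)$ and with $f(Y)$. Thus $\mathbb E\zeta^2\ge2\operatorname{Var}f(X)$.

Given $X+Y$, the vector $(X-Y)/\sqrt2$ has an even $(P+\varepsilon I)$-log-concave density. By Fact 1, its conditional second moment is at most $(P+\varepsilon I)^{-1}$. Since $\xi$ is a function of $X+Y$,
$$\mathbb E\zeta^2\le2\,\mathbb E[\xi^\top P\xi]=2m^\top Pm+\operatorname{tr}(APA\Gamma).\qquad∎$$

*Proof of Lemma 2.* We may assume that $\mathrm{KL}(\rho\|p)<\infty$. Then $S\succ0$, and both $0$ and $m$ lie in the interior $\Omega$ of the convex set $\{p>0\}$. Fix $0<\varepsilon<\lambda_{\min}(\Lambda)$. Put $\Lambda_0:=\Lambda-\varepsilon I$ and $t:=p\,e^{x^\top\Lambda_0x/2}$, so that $t$ is $\varepsilon I$-log-concave.

Let $A:=\log S$. For $s$ in an open interval containing $[0,1]$ on which $sm\in\Omega$, define
$$
J_s(a,P):=-\tfrac12\operatorname{tr}(Pe^{sA})-\log\int t(x)\,e^{\langle a,x-sm\rangle-\frac12(x-sm)^\top P(x-sm)}dx,
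$$
$$
\psi(s):=\sup_{a\in\mathbb R^d,\ P\succeq0}J_s(a,P).
$$
The function $J$ is smooth on $P\succ-\varepsilon I$.

**Step 1: Endpoints and attainment.** For a density $\nu$ with finite second moments, Jensen's inequality gives

$$
J_s(a,P)\le\int\nu\log\frac\nu t-\langle a,\mathbb E_\nu X-sm\rangle+\tfrac12\operatorname{tr}\Big(P\big(\mathbb E_\nu(X-sm)(X-sm)^\top-e^{sA}\big)\Big). \tag{5}
$$

Taking $\nu=p$ at $s=0$ and $\nu=\rho$ at $s=1$ yields

$$
\psi(0)=J_0(0,\Lambda_0)=-\tfrac12\operatorname{tr}\Lambda_0,\qquad \psi(1)\le\mathrm{KL}(\rho\|p)-\tfrac12\operatorname{tr}\big(\Lambda_0(mm^\top+S)\big). \tag{6}
$$

Next, take $\nu$ uniform on a ball of small radius $\delta$ centered at $sm+\delta a/\|a\|$, or at $sm$ if $a=0$. Since $t$ is bounded below on compact subsets of $\Omega$, (5) gives
$$J_s(a,P)\le\text{const}-\delta\|a\|-\tfrac12\big(\lambda_{\min}(e^{sA})-4\delta^2\big)\operatorname{tr}P,$$
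locally uniformly in $s$. So the supremum is attained, and locally in $s$ it can be restricted to a fixed compact set. In particular, $\psi$ is continuous.

**Step 2: Convexity of $\psi$.** Fix $s$ and a maximizer $(a,P)$. Draw $x$ from the normalized integrand of $J_s(a,P)$, put $X=x-sm$, and let $\Gamma$ be its covariance. The optimality conditions are

$$
\mathbb EX=0,\qquad\Gamma\preceq e^{sA},\qquad(e^{sA}-\Gamma)P=0. \tag{7}
$$

Let $P_h:=e^{-hA/2}Pe^{-hA/2}\succeq0$ and $\chi(h):=J_{s+h}(a,P_h)$. Then $\chi(h)\le\psi(s+h)$, with equality at $h=0$. The term $\operatorname{tr}(P_he^{(s+h)A})$ does not depend on $h$. Differentiating the remaining term gives

$$
\chi'(0)=\langle a,m\rangle-\tfrac12\operatorname{tr}(PA\Gamma), \tag{8}
$$
$$
\chi''(0)=m^\top Pm+\tfrac14\operatorname{tr}(APA\Gamma)+\tfrac14\operatorname{tr}(A^2\Gamma P)-\operatorname{Var}\big(m^\top PX+\tfrac12X^\top PAX\big).
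$$

By (7), and because $A$ commutes with $e^{sA}$, we have $\operatorname{tr}(A^2\Gamma P)=\operatorname{tr}(APAe^{sA})$. Claim 1 and (7) now give
$$\chi''(0)\ge\tfrac14\operatorname{tr}\big(APA(e^{sA}-\Gamma)\big)\ge0 .$$
It follows that, for any $\delta>0$ and any affine $\ell$, the continuous function $\psi(s)+\delta s^2-\ell(s)$ has no local maximum. Hence $\psi$ is convex.

**Step 3: The tangent at zero.** At $s=0$ the pair $(0,\Lambda_0)$ is a maximizer, with $\Gamma=I$. Convexity and (8) give
$$\psi(1)\ge\psi(0)-\tfrac12\operatorname{tr}(\Lambda_0A).$$
Combined with (6), this is $\mathrm{KL}(\rho\|p)\ge\frac12\operatorname{tr}(\Lambda_0H(m,S))$. Let $\varepsilon\to0$. ∎

### C.3 Deferred Proof of Lemma 3

The density $\pi$ is proportional to the product of the functions $(r_ie^{-x^\top T_ix/2})^{w_i}$ and $\exp(-\frac12x^\top(I-\sum_iw_iT_i)x)$. All of these are log-concave.

Let $\rho\propto\pi^{1/w}g^{1-1/w}$, with mean $m$ and covariance $S$, and write $H=H(m,S)$. Direct substitution gives
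$$D_{1-1/w}(g\|\pi)=\mathrm{KL}(\rho\|\pi)+(w-1)\mathrm{KL}(\rho\|g).$$
Put $N:=\mathrm{KL}(\rho\|\mathcal N(m,S))$, which is finite because $\rho$ is log-concave. Then $N\le\mathrm{KL}(\rho\|g)$ and $\mathrm{KL}(\rho\|\gamma)=N+\frac12\operatorname{tr}H$. By Lemma 2,
$$
\sum_iw_i\mathrm{KL}(\rho\|p_i)\ge\tfrac12\operatorname{tr}\Big(\big(wI-\textstyle\sum_iw_iT_i\big)H\Big)\ge\tfrac{w-1}2\operatorname{tr}H .
$$
Since $R\pi=\gamma^{1-w}\prod_ip_i^{w_i}$, we conclude that
$$
\begin{aligned}
\log R&=\mathrm{KL}(\rho\|\pi)+(w-1)\mathrm{KL}(\rho\|\gamma)-\sum_iw_i\mathrm{KL}(\rho\|p_i)\\
&\le\mathrm{KL}(\rho\|\pi)+(w-1)N\le D_{1-1/w}(g\|\pi).\qquad∎
\end{aligned}
$$

### C.4 Deferred Proof of Lemma 4

**Step 1: A symmetric body on which $\pi$ is large.** Take the upper semicontinuous version of $\pi$, with maximum $M$ attained at $x^\star$. Let $K_0:=\{\pi\ge e^{-d}M\}$. For $u\ge d$, log-concavity gives
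$$\{\pi\ge e^{-u}M\}\subset x^\star+\tfrac ud(K_0-x^\star).$$
Integrating over level sets,
$$
1\le M\operatorname{vol}K_0\int_0^\infty e^{-u}\max\{1,u/d\}^d\,du\le2M\operatorname{vol}K_0 .
$$
The function $x\mapsto\operatorname{vol}(K_0\cap(2x-K_0))$ vanishes outside $K_0$ and has integral $2^{-d}(\operatorname{vol}K_0)^2$. So $K_0$ contains a set $x_0+K$, where $K$ is a symmetric convex body with $\operatorname{vol}K\ge2^{-d}\operatorname{vol}K_0$. On this set, $\pi\ge e^{-Cd}/\operatorname{vol}K$. Restricting the integral $\int g\,(\pi/g)^{1/w}$ to it gives, for any Gaussian $g$,

$$
D_{1-1/w}(g\|\pi)\le-w\log\mathbb P_g(x_0+K)+\log\big(\operatorname{vol}K\cdot\sup g\big)+Cd. \tag{9}
$$

**Step 2: A rounder body.** Let $k:=\min\{w,d\}$. We construct a symmetric convex body $K'$ such that

- (i) $E'\subset K'\subset2k^2E'$ for some centered ellipsoid $E'$;
- (ii) $\operatorname{vol}K'\ge e^{-Cd}\operatorname{vol}K$;
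- (iii) $K'$ is covered by at most $e^{Cd/w}$ translates of $2K$.

If $w\ge d$, take $K'=K$. Then (i) follows from John's theorem, and (ii) and (iii) are trivial.

If $w<d$, take $E$ from Fact 6 and set $K':=(K\cap wE)+E/w$. Property (i) holds with $E'=E/w$. For (ii), cover $K$ by at most $e^{Cd/w}$ translates of $wE$. By Fact 5, each meets $K$ in volume at most $\operatorname{vol}(K\cap wE)$. For (iii), cover $E/w$ by at most $e^{Cd/w}$ translates of $K$.

**Step 3: The Gaussian.** Take $Y$ from Fact 7 for the body $K'$, and put $s:=1+\sqrt{\pi L(w/d)}$. Then
$$\mathbb P(Y\in sK')\ge1-\frac1{e+w/d}\ge e^{-2d/w}.$$
By (iii) and Fact 5, $\mathbb P(Y\in2sK)\ge e^{-Cd/w}$.

Let $g$ be the density of $x_0+Y/(2s)$. The first term of (9) is then at most $Cd$. By (i), (ii) and Fact 7,
$$\operatorname{vol}K\cdot\sup g\le\big(C\,s\,L(k)\big)^d .$$
Substituting into (9) completes the proof. ∎

## D Proof of Theorems 3 and 4: Scalar Factors

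### D.1 Main Lemma and Proof of the Theorems

**Lemma 5.** *Let $r\varphi$ be an isotropic $(1-\tau)$-log-concave density on $\mathbb R$, with $0<\tau<1$. Put $R_\tau:=\mathbb E_\varphi r^{1/\tau}$ and $\ell:=L(1/\tau)$.*

*(a) We have $R_\tau\le C\sqrt\ell$.*

*(b) The density $h:=\varphi\,r^{1/\tau}/R_\tau$ satisfies $\mathbb E_he^{\beta Y}\le C$ whenever $|\beta|\le c/(\sqrt\ell\log(e\ell))$.*

*Proof of Theorem 3.* If $\tau_i=0$, then Lemma 5(a) applies to $r_i$ for every $\tau\in(0,1)$. Letting $\tau\to0$ gives $\|r_i\|_\infty=\lim R_\tau^\tau\le1$. Since $\mathbb E_\varphi r_i=1$, we get $r_i=1$ almost everywhere. We discard these factors.

Let $I-T=\sum_j\kappa_je_je_j^\top$ be a spectral decomposition, with zero eigenvalues omitted. Then

$$
I=\sum_i\tau_iu_iu_i^\top+\sum_j\kappa_je_je_j^\top. \tag{10}
$$

Apply Fact 4 with $r_i^{1/\tau_i}$ in direction $u_i$ and the constant $1$ in direction $e_j$. This gives $R\le\prod_iR_i^{\tau_i}$, which is the first inequality.

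The function $\log L$ is concave and increasing. By Lemma 5(a) and Jensen's inequality with weights $\tau_i/d_{\rm eff}$,
$$
\sum_i\tau_i\log R_i\le\frac12\sum_i\tau_i\log L\Big(\frac1{\tau_i}\Big)+Cd_{\rm eff}\le\frac{d_{\rm eff}}2\log L\Big(\frac n{d_{\rm eff}}\Big)+Cd_{\rm eff}.\qquad∎
$$

*Proof of Theorem 4.* Let $\ell:=L(n)$ and $\varepsilon:=c/(\sqrt\ell\log(e\ell))$, with $c\le1$ small enough. Fix a unit vector $\theta$.

Call $i$ *small* if $\tau_i<1/(2n)$. The matrix $B:=I-\sum_{i\text{ small}}\tau_iu_iu_i^\top$ satisfies $B\succeq I/2$, so $\theta':=B^{-1}\theta$ has norm at most $2$. By (10),
$$
\theta=\sum_{i\text{ not small}}\tau_i\langle\theta',u_i\rangle u_i+\sum_j\kappa_j\langle\theta',e_j\rangle e_j .
$$
Apply Fact 4 to the following functions of $y$:

- $r_i(y)^{1/\tau_i}$ in direction $u_i$, for small $i$;
- $r_i(y)^{1/\tau_i}e^{\varepsilon\langle\theta',u_i\rangle y}$ in direction $u_i$, for the other $i$;
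- $e^{\varepsilon\langle\theta',e_j\rangle y}$ in direction $e_j$.

For the second group $1/\tau_i\le2n$, so Lemma 5(b) applies. The third group contributes at most $e^{\varepsilon^2\|\theta'\|^2/2}\le e^2$. Therefore
$$R\,\mathbb E_\pi e^{\varepsilon\langle\theta,X\rangle}\le e^2\prod_i(CR_i)^{\tau_i}.$$

Since $\log L$ is concave and vanishes at $0$, the map $x\mapsto x\log L(n/x)$ is increasing. Hence $d_{\rm eff}\log L(n/d_{\rm eff})\le(1+d_{\rm eff})\log\ell$. Theorems 1 and 3 now give
$$\log\mathbb E_\pi e^{\varepsilon\langle\theta,X\rangle}\le C(1+d_{\rm eff})\log(e\ell).$$
Finally, $\varepsilon^{-1}\log(e\ell)\le C\ell$. Jensen's inequality gives the bound on the mean, and Markov's inequality for $\pm\theta$ gives the tail bound. ∎

### D.2 Deferred Proof of Lemma 5

(a) The function $F:=re^{-\tau y^2/2}$ is log-concave, and $r\varphi\propto Fe^{-(1-\tau)y^2/2}$. If $F$ were monotone, then $r\varphi$ could be centered only for constant $F$. Its variance would then be $1/(1-\tau)\ne1$. So $F$ is not monotone, and by log-concavity it decays exponentially in both directions. Hence
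$$R_\tau=(2\pi)^{-1/2}\int F^{1/\tau}<\infty .$$
Apply Lemma 3 to the single density $r\varphi$ with weight $w=1/\tau$, and then Lemma 4 with $d=1$. This gives $\log R_\tau\le\frac12\log\ell+C$.

(b) The density $h$ is log-concave. Let $m$ be its mean and $s$ its standard deviation. Two applications of Jensen's inequality give
$$
\delta:=\mathbb E_he^{-Y^2/2}=\frac{\mathbb E_\varphi F^{1/\tau}}{R_\tau}\ge\frac{(\mathbb E_{r\varphi}e^{-\tau Y^2/2})^{1/\tau}}{R_\tau}\ge\frac{e^{-1/2}}{R_\tau}\ge\frac c{\sqrt\ell}.
$$
By Fact 2, $h\le1/s$. So $\delta\le\sqrt{2\pi}/s$, and hence $s\le C\sqrt\ell$.

Splitting on whether $|Y-m|\le|m|/2$, Fact 2 also gives
$$\delta\le e^{-m^2/8}+e^{1-|m|/(2s)}.$$
Thus $|m|\le C(1+s)\log(2e/\delta)$, and $|m|+s\le C\sqrt\ell\log(e\ell)$. The same tail bound gives $\mathbb E_he^{\beta Y}\le C$ for $|\beta|\le1/(2|m|+2s)$, which proves (b). ∎
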